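# A dichotomy for the stable duality gap of constrained robust sum problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The $\mathcal H$-partial robust sum of functions $f_i$ is the supremum of the finite sums $\sum_{i\in J}f_i$ over $J\in\mathcal H$. We study the gap between its infimum on a weakly compact convex set $A$ and the best lower bound given by a single $J$. We take the worst case over all continuous linear perturbations and all lower semicontinuous convex $f_i$ of oscillation at most one on $A$. This gap never exceeds a number $\rho$ comparable to the Hamming diameter of $\mathcal H$. If the caps of $A$ have unbounded Minkowski asymmetry, it equals $\rho$ for every $\mathcal H$. Otherwise it is at most $C\ell^\theta\rho^{1-\theta}$ for every $\mathcal H$, where $\ell$ is the largest Hamming length of an edge of the polytope of $\mathcal H$. The constants $C,\theta>0$ depend only on an index that measures this asymmetry, and not on dimensions or Lipschitz constants. The optimal exponent for the class of sets of index at most $k$ is $(2+o(1))/(k\log k)$ as $k\to\infty$. We also find the exact worst-case gap over sets of a given dimension, and give applications to subdifferentials, discretization and sparsification.

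**Keywords** Partial robust sums · stable duality gap · Minkowski asymmetry · sup-functions · discretization

**Mathematics Subject Classification:** 90C46 · 49N15 · 52A07 · 46B09

## 1 Introduction

Let $X$ be a real locally convex Hausdorff space, and let $\mathcal H$ be a family of nonempty finite subsets of an index set $I$. Dinh, Goberna, Long and Volle [5] study the *$\mathcal H$-partial robust sum*
$$f:=\sup_{J\in\mathcal H}f_J,\qquad f_J:=\sum_{i\in J}f_i .$$
A leading example is the family $\mathcal H_m$ of all $m$-element subsets of an infinite set. It occurs in location problems, and $\mathcal H_1$ gives the sup-function. For a feasible set $A\subset X$ and a perturbation $x^*\in X^*$, put
$$P(x^*):=\inf_A\,(f-x^*),\qquad D(x^*):=\sup_{J\in\mathcal H}\inf_A\,(f_J-x^*).$$
In our setting, and under a constraint qualification, $D(x^*)$ is the value of the robust dual of [5] (Proposition 1).

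For convex data, stable strong duality is characterized in [5] by the closedness and convexity of a union of epigraphs. Convexity of this union fails easily. For $f_1(x)=x$ and $f_2(x)=1-x$ on $[0,1]$, with $\mathcal H=\{\{1\},\{2\}\}$, one has $P(0)=1/2$ and $D(0)=0$. This leaves open how much the robust dual can lose, and when the loss is negligible for sums of many terms.

Throughout, **$A$ is nonempty, convex and weakly compact**. We call $(f_i)_{i\in I}$ *admissible* if $f$ is finite somewhere on $A$ and each $f_i$ is a proper lower semicontinuous convex function, finite on $A$, with
$$\sup_Af_i-\inf_Af_i\le1 .$$
The *stable duality gap* is
$$\operatorname{gap}(A,\mathcal H):=\sup\{P(x^*)-D(x^*):\ (f_i)\text{ admissible},\ x^*\in X^*\}.$$

Two parameters of $\mathcal H$, defined in Section 2, govern the answer. The first, $\rho(\mathcal H)$, is comparable to the Hamming diameter of $\mathcal H$. The second, $\ell(\mathcal H)$, is the largest Hamming length of an edge of its polytope. The set $A$ enters through an index $\kappa(A)$, which is finite exactly when the caps of $A$ have uniformly bounded Minkowski asymmetry. Our main result, Theorem 2, is the following dichotomy.

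- If $\kappa(A)=\infty$, then $\operatorname{gap}(A,\mathcal H)=\rho(\mathcal H)$ for every $\mathcal H$. No feasible set gives a larger value.
- If $\kappa(A)<\infty$, then $\operatorname{gap}(A,\mathcal H)\le C\,\ell(\mathcal H)^\theta\rho(\mathcal H)^{1-\theta}$ for every $\mathcal H$, with $C,\theta>0$ depending only on $\kappa(A)$.

Thus any improvement on the bound $\rho(\mathcal H)$, for a single family, forces a power saving for all families with short edges. In particular, $\operatorname{gap}(A,\mathcal H_m)$ is either exactly $m$ for all $m$ or $O(m^{1-\theta})$. The first case occurs for the Hilbert cube. The second occurs for finite intersections of balls in $L_p$, $1<p<\infty$. Theorem 3 identifies the optimal exponent for sets of index at most $k$ as $(2+o(1))/(k\log k)$.

Table 1 lists the nearest earlier results. Bounds that depend on the dimension come from the Shapley–Folkman lemma [3, 4], and the upper bound in Theorem 1 is an argument of that kind. Dimension-free Helly theorems begin with [1]. Ivanov [8] proved that such a theorem holds in a Banach space exactly when the dual has nontrivial type; see [9] for optimal rates. Those results concern distance functions, which are Lipschitz. Type does not decide our question, since $\kappa$ is infinite for the unit ball of a renormed Hilbert space (Example 2).

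| Papers | Subject | Governing quantity |
|---|---|---|
| [3, 4] | convexification of finite sums | dimension |
| [5] | exact duality for a given robust sum | a qualifying set |
| [1, 8, 9] | approximate Helly theorems | type of the dual space |
| [6, 15] | sparsification of conic sums | barrier parameter |

**Table 1**

Several ideas in the proofs are borrowed. The dichotomy is modelled on Pisier's theorem on spaces that do not contain $\ell_1^n$ uniformly [14], including its use of submultiplicativity. The index is the total sensitivity, in the sense of [10], of the nonnegative affine functions on $A$. The formula for Minkowski asymmetry in Proposition 2 appears, in finite dimensions, in [12]. We also use pipage rounding with a concave estimator [2, 7], repeated halving [11], and an entropy theorem from [13].

Section 2 sets up the tools. Section 3 computes the largest possible gap, and Section 4 proves the dichotomy. Section 5 determines the optimal exponent, and Section 6 treats the sup-function and sparsification.

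## 2 Preliminaries

### 2.1 Basic notations

We write $\Gamma(X)$ for the proper lower semicontinuous convex functions on $X$, and $\mathbb R^{(I)}_+$ for the finitely supported nonnegative vectors. All affine functions are continuous. Those that are nonnegative on $A$ form the cone $\operatorname{Aff}_+(A)$. A *unit* is an affine function $e$ that is positive on $A$. It defines the seminorm
$$\|h\|_e:=\max_A|h|/e .$$

We assume that $\mathcal H$ has at least two members. For a finite set $K\subset I$, let
$$Q_K:=\operatorname{co}\{\mathbf 1_J:J\in\mathcal H,\ J\subset K\},\qquad Q:=\bigcup_KQ_K .$$
The *faces of $\mathcal H$* are the nonempty faces of the polytopes $Q_K$, including these polytopes themselves. With $\tau(w):=\sum_iw_i(1-w_i)$, define
$$\rho(\mathcal H):=\sup_Q\tau,\qquad \rho_n(\mathcal H):=\sup\{\tau(w):w\text{ lies in a face of dimension}\le n\},$$
$$\ell(\mathcal H):=\sup\{|J\triangle J'|:[\mathbf 1_J,\mathbf 1_{J'}]\text{ is a face}\}=4\rho_1(\mathcal H).$$

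Let $\Delta$ be the supremum of $|J\triangle J'|$ over all $J,J'\in\mathcal H$. Then
$$\Delta/4\le\rho(\mathcal H)\le\Delta/2. \tag{1}$$
The first inequality follows by taking midpoints. For the second, two independent random members of $\mathcal H$ with mean indicator $w$ differ on average in $2\tau(w)$ elements.

For example, $\rho(\mathcal H_m)=m$ and $\ell(\mathcal H_m)=2$. The bases of a finite matroid also have $\ell=2$.

### 2.2 Linearization and the robust dual

**Lemma 1** *Let $(f_i)\subset\Gamma(X)$, let $W\subset\mathbb R^{(I)}_+$ be nonempty and convex, and let $\alpha$ be a real number with*
$$\alpha<\inf_A\sup_{w\in W}\Big(\sum_{i:\,w_i>0}w_if_i-x^*\Big).$$
*Then there are $w\in W$ and affine functions $a_i\le f_i$ such that*
$$\sum_iw_ia_i-x^*\ge\alpha\quad\text{on }A. \tag{2}$$

*Proof.* The functions $\sum_iw_ia_i-x^*$, with $w\in W$ and $a_i\le f_i$ affine, form a convex set. Their supremum exceeds $\alpha$ at each point of $A$. By weak compactness, finitely many of them, $l_1,\dots,l_r$, already have this property. The compact convex set $(l_1,\dots,l_r)(A)$ misses $(-\infty,\alpha]^r$. Separating these two sets gives a convex combination of the $l_j$ that satisfies (2). □

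In [5] the feasible set is $A=\{x:G(x)\in-S\}$, where $S$ is a convex cone with dual cone $S^+$. The robust dual is
$$(\mathrm{RD}_{x^*})\qquad\sup_{J\in\mathcal H,\ \lambda\in S^+,\ x_i^*\in X^*}\ -\sum_{i\in J}f_i^*(x_i^*)-(\lambda G)^*\Big(x^*-\sum_{i\in J}x_i^*\Big).$$
Stars on functions denote Fenchel conjugates, and $\delta_A$ is the indicator function of $A$.

**Proposition 1** *For $(f_i)\subset\Gamma(X)$, one has $\sup(\mathrm{RD}_{x^*})\le D(x^*)$. Equality holds if*
$$\delta_A^*=\inf_{\lambda\in S^+}(\lambda G)^*. \tag{3}$$

*Proof.* The inequality follows from Fenchel's inequality and $\lambda G\le0$ on $A$. Now let $\alpha<\inf_A(f_J-x^*)$. Lemma 1 with $W=\{\mathbf 1_J\}$ gives minorants $a_i=x_i^*-r_i$, where $r_i\ge f_i^*(x_i^*)$, such that
$$\alpha\le-\sum_{i\in J}r_i-\delta_A^*\Big(x^*-\sum_{i\in J}x_i^*\Big).$$
Under (3), the right side is at most $\sup(\mathrm{RD}_{x^*})$. □

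By [5, Property 2], condition (3) holds when the $S$-epigraph of $G$ is closed and convex and $\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda G)^*$ is weak$^*$ closed. Our lower bounds on the gap always apply to $(\mathrm{RD}_{x^*})$, and our upper bounds apply to it under (3).

For admissible data and fixed $x^*$, put
$$\varphi(z):=\inf_A\Big(\sum_iz_if_i-x^*\Big),\qquad z\in Q.$$
The $f_i$ are bounded on $A$, so $\varphi$ is continuous on each $Q_K$. Lemma 1 gives $P(x^*)=\sup_Q\varphi$.

Suppose that (2) holds, and set $c_i:=\sup_Af_i$ and $g_i:=c_i-a_i\in\operatorname{Aff}_+(A)$. On $A$ we have
$$f_i\ge c_i-\min\{g_i,1\},\qquad -x^*\ge\alpha-\sum_iw_i(c_i-g_i).$$
Consequently, every finitely valued random vector $z\in Q$ with mean $w$ satisfies
$$\mathbb E\,\varphi(z)\ge\alpha-\mathbb E\max_A\sum_i\big(z_i\min\{g_i,1\}-w_ig_i\big). \tag{4}$$

### 2.3 The index of a convex set

The *index* of $A$ is
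$$\kappa(A):=\sup\Big\{\sum_{i=1}^N\|g_i\|_e:\ N\in\mathbb N,\ e\text{ a unit},\ g_i\in\operatorname{Aff}_+(A),\ \sum_ig_i\le e\text{ on }A\Big\}.$$
Let $\sigma(A)$ be the same supremum restricted to $e=1$. If $A$ has more than one point, there is an affine map $t$ of $A$ onto $[0,1]$, and the pair $t,1-t$ shows that $\kappa(A)\ge2$.

The *Minkowski asymmetry* of $A$ is the infimum of the $r\ge0$ such that $z-A\subset r(A-z)$ for some $z\in A$. A *cap* of $A$ is a set $\{x\in A:\langle u,x\rangle\le t\}$ with $u\in X^*$ and $t>\min_Au$. Equivalently, the caps are the sets
$$A_e:=\{x\in A:e(x)\le2\},\qquad e\text{ a unit with }\min_Ae=1 .$$

**Proposition 2** *The Minkowski asymmetry of $A$ equals $\sigma(A)-1$. Moreover,*
$$\tfrac12\kappa(A)\le\sup_e\sigma(A_e)\le2\kappa(A).$$

*Proof.* By separation, $z-A\subset r(A-z)$ holds if and only if $\max_Ag\le(1+r)g(z)$ for all $g\in\operatorname{Aff}_+(A)$. This condition implies $\sigma(A)\le1+r$.

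Conversely, let $\sigma(A)<\infty$, and let $\mathcal G$ consist of the $g\in\operatorname{Aff}_+(A)$ with $\max_Ag=1$. Suppose that $\max_A\inf_{g\in\mathcal G}g<t<1/\sigma(A)$. Lemma 1, applied to the functions $-g$, gives a convex combination with $\sum_gw_gg\le t$ on $A$. Then $\sigma(A)\ge1/t$, a contradiction. So the condition holds for some $z$ with $1+r=\sigma(A)$.

For the second assertion, let $\min_Ae=e(x_0)=1$. If $x\in A$ and $t:=e(x)-1>1$, then $x':=x_0+(x-x_0)/t$ lies in $A_e$, and every affine $g$ satisfies
$$g(x)=tg(x')-(t-1)g(x_0). \tag{5}$$
It follows that
$$\|g\|_e\le\max_{A_e}g\qquad\text{for all }g\in\operatorname{Aff}_+(A). \tag{6}$$
As $e\le2$ on $A_e$, this proves $\kappa(A)\le2\sup_e\sigma(A_e)$.

Finally, let $g_i\in\operatorname{Aff}_+(A_e)$ have sum at most one on $A_e$. After adding one function, we may assume that the sum is identically one. The functions $\tilde g_i:=g_i+g_i(x_0)(e-1)$ have sum $e$, and (5) shows that they are nonnegative on $A$. Also $\|\tilde g_i\|_e\ge\frac12\max_{A_e}g_i$. Hence $\sigma(A_e)\le2\kappa(A)$. □

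## 3 The largest possible duality gap

**Lemma 2** *Let $F$ be a face of $Q_K$. Suppose that, for each $\eta>0$, there are functions $y_i\in\operatorname{Aff}_+(A)$, $i\in K$, and points $x_v\in A$ such that*
$$\sum_{i\in K}|y_i(x_v)-v_i|\le\eta\quad\text{for every vertex }v\text{ of }F. \tag{7}$$
*Then $\operatorname{gap}(A,\mathcal H)\ge\max_F\tau$.*

*Proof.* Choose $b\in\mathbb R^K$ and $t\in\mathbb R$ with $\langle b,v\rangle=t$ on $F$ and $\langle b,v\rangle\le t-1$ at the other vertices of $Q_K$. For $i\notin K$, put $b_i:=-1-2\sum_{j\in K}|b_j|$. Then $\langle b,\mathbf 1_J\rangle\le t-1$ for every $J\in\mathcal H$ with $\mathbf 1_J\notin F$.

Fix $w\in F$ and $M>0$. Define an admissible family by
$$f_i:=Mb_i-w_i+(1-y_i)^+\quad(i\in K),\qquad f_i:=Mb_i\quad(i\notin K).$$
Use $\sum_iw_iy_i$ in place of $-x^*$. This is allowed because an additive constant does not change $P-D$.

Since $f\ge\sum_iw_if_i$ and $(1-y_i)^++y_i\ge1$, we get $P\ge Mt+\tau(w)$.

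If $v=\mathbf 1_J\in F$, the perturbed function $f_J$ is at most $Mt+2\eta$ at $x_v$. For any other $J$, its value at a fixed point $x_0\in A$ is at most
$$M(t-1)+|K|+\sum_iw_iy_i(x_0).$$
For large $M$ we therefore have $D\le Mt+2\eta$. Let $\eta\to0$. □

**Theorem 1 (Exact worst-case gap in each dimension)** *For every $A$ and $\mathcal H$, one has $\operatorname{gap}(A,\mathcal H)\le\rho(\mathcal H)$. If $A$ has more than one point, then $\operatorname{gap}(A,\mathcal H)\ge\ell(\mathcal H)/4$. For every $n\ge1$,*
$$\sup_{\dim A\le n}\operatorname{gap}(A,\mathcal H)=\rho_n(\mathcal H).$$

*Proof.* Let $\alpha<P(x^*)$, and take $w\in Q_K$ and $a_i$ satisfying (2). Let $z$ be a random vertex of $Q_K$ with mean $w$. The $i$th summand in (4) is at most $z_i(1-w_i)$. Thus
$$D(x^*)\ge\alpha-\tau(w), \tag{8}$$
which proves the first assertion.

Suppose that $\dim A\le n$, and fix $x_0\in A$. Consider the $w'\in Q_K$ for which $\sum_i(w_i'-w_i)a_i$ is constant on $A$. They form a polytope that contains $w$ and is cut out of $Q_K$ by at most $n$ equations. Choose a vertex $w'$ of this polytope maximizing $\sum_iw_i'a_i(x_0)$. Then $w'$ satisfies (2) and lies in a face of $Q_K$ of dimension at most $n$. Applying (8) to $w'$ gives the bound $\rho_n(\mathcal H)$.

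For the reverse inequality, let $F$ be a face of dimension at most $n$. Apply Lemma 2 with $A=F$ and the coordinate functions as $y_i$.

Finally, let $t$ map $A$ affinely onto $[0,1]$, and let $[v,v']$ be an edge. Lemma 2 applies with $y=(1-t)v+tv'$. This gives the lower bound $\ell(\mathcal H)/4$. □

We next show that a set of infinite index satisfies the hypothesis of Lemma 2 for every face of every family.

**Lemma 3** *(a) If $\kappa(A)>s>0$, there are finitely many $h_i\in\operatorname{Aff}_+(A)$, points $x_i\in A$ and a probability vector $\pi$ such that, for all $j$,*
$$h_j(x_j)=1,\qquad\sum_i\pi_ih_i(x_j)\le2/s .$$

*(b) If $\kappa(A)=\infty$, then for all $N$ and $\eta>0$ there are $y_1,\dots,y_N\in\operatorname{Aff}_+(A)$ and points $x_v\in A$ such that $\sum_i|y_i(x_v)-v_i|\le\eta$ for every $v\in\{0,1\}^N$.*

*Proof.* (a) Choose $e$ and $g_i$ as in the definition of $\kappa(A)$, with $\min_Ae=1$, $\|g_i\|_e>0$ and $\sum_i\|g_i\|_e>s$. Let $g_i$ attain its maximum $t_i$ over $A_e$ at $x_i$. By (6), $\sum_it_i>s$. Take $h_i:=g_i/t_i$ and $\pi_i:=t_i/\sum_jt_j$.

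(b) Draw $N+1$ indices independently according to $\pi$. Denote the corresponding functions and points by $u_0,\dots,u_N$ and $z_0,\dots,z_N$. Then $u_j(z_j)=1$, and
$$\mathbb E\sum_{i\ne j}u_i(z_j)\le2N(N+1)/s .$$
Since $s$ is arbitrary, we can arrange that $\sum_{i\ne j}u_i(z_j)\le\eta/N$. It now suffices to take
$$y_i:=Nu_i,\qquad x_v:=\frac1N\sum_{j=1}^N\big(v_jz_j+(1-v_j)z_0\big).\qquad\square$$

## 4 The dichotomy for constrained robust sums

For a real number $k\ge2$ and integers $N>k$, put
$$\beta_N:=1-\frac{2(N-k)}{N(k+1)},\qquad q(k):=\inf_{N>k}\frac{\log N}{\log(1/\beta_N)} .$$
The arithmetic–geometric mean inequality gives
$$\beta_N=\frac{N(k-1)+2k}{N(k+1)}\ge N^{-1/2},$$
so $q(k)\ge2$. The choices $N=\lceil2k\rceil$ and, for large $k$, $N=\lceil k\log k\rceil$ give
$$q(k)\le(k+1)\log\lceil2k\rceil,\qquad q(k)\le\big(\tfrac12+o(1)\big)k\log k. \tag{9}$$

In Lemmas 4–6 we assume that $\kappa(A)\le k$, and we fix $q>q(k)$. The letter $C$ denotes constants that depend only on $k$ and $q$.

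### 4.1 Cancellation in sums of affine functions

The definition of the index involves only nonnegative functions. The next lemma shows that a finite index forces cancellation in signed sums. It uses the seminorm
$$|h|_e:=\tfrac12\big(\max_Ah/e-\min_Ah/e\big)=\min_{t\in\mathbb R}\|h-te\|_e .$$

**Lemma 4** *Let $e$ be a unit, and let $N>k$ and $r\ge0$ be integers. For any $N^r$ affine functions with $|h_i|_e\le1$, there are signs $\varepsilon_i$ such that $|\sum_i\varepsilon_ih_i|_e\le(\beta_NN)^r$.*

*Proof.* It suffices to treat $r=1$. The general case follows by induction, on splitting the functions into $N$ equal groups. Subtracting multiples of $e$, we may assume that $\|h_i\|_e\le1$.

For $\varepsilon\in\{-1,1\}^N$, let $x_\varepsilon$ maximize $\sum_i\varepsilon_ih_i/e$ on $A$. Put
$$b_i(\varepsilon):=1-\varepsilon_i\frac{h_i(x_\varepsilon)}{e(x_\varepsilon)}\in[0,2],\qquad b(\varepsilon):=\sum_ib_i(\varepsilon).$$

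Fix $\varepsilon$, and let $g_j:=e-\varepsilon_jh_j\in\operatorname{Aff}_+(A)$. Write $\varepsilon^i$ for $\varepsilon$ with its $i$th sign reversed. At the point $x_{\varepsilon^i}$ we have
$$g_i/e=2-b_i(\varepsilon^i),\qquad g_j/e=b_j(\varepsilon^i)\quad(j\ne i).$$
In particular, $\sum_jg_j/e\le2+b(\varepsilon^i)$ there. Apply the definition of the index with the unit $\sum_jg_j+\eta e$, and let $\eta\downarrow0$. This gives
$$\sum_{i=1}^N\frac{2-b_i(\varepsilon^i)}{2+b(\varepsilon^i)}\le k .$$

Now average over uniformly distributed $\varepsilon$. Each $\varepsilon^i$ is also uniform, so Jensen's inequality yields
$$k\ge\mathbb E\,\frac{2N-b}{2+b}\ge\frac{2N+2}{2+\mathbb Eb}-1 .$$
Hence $\mathbb Eb\ge2(N-k)/(k+1)$. By the symmetry $\varepsilon\mapsto-\varepsilon$,
$$\mathbb E\Big|\sum_i\varepsilon_ih_i\Big|_e=N-\mathbb Eb\le\beta_NN.\qquad\square$$

The signs that arise from $\mathcal H$ cannot be chosen freely, and they are not independent. For $\ell\ge1$, call a random vector $\xi\in\{-1,1\}^m$ *$\ell$-subgaussian* if
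$$\mathbb E\exp\langle a,\xi\rangle\le\exp(\ell\|a\|_2^2/2)\qquad\text{for all }a\in\mathbb R^m .$$
This property passes to subvectors and to concatenations of independent vectors. For a finite set $\Lambda\subset\mathbb R^m$, it gives the standard bound
$$\mathbb E\max_{a\in\Lambda}|\langle a,\xi\rangle|\le\sqrt{2\ell\log(2|\Lambda|)}\ \max_{a\in\Lambda}\|a\|_2. \tag{10}$$

We also need the theorem of Mendelson and Vershynin [13, Theorem 1]. Let $T\subset[-1,1]^m$. A set $\Sigma$ of coordinates is *$t$-shattered* by $T$ if there are levels $b_i$ with the following property: for every $\Sigma'\subset\Sigma$, some $y\in T$ has $y_i\le b_i$ on $\Sigma'$ and $y_i\ge b_i+t$ on $\Sigma\setminus\Sigma'$. Let $\operatorname{vc}(T,t)$ be the largest size of such a set. Let $\mathcal N(T,t)$ be the least size of a $t$-net of $T$ in the norm $m^{-1/2}\|\cdot\|_2$. The theorem states that
$$\log\mathcal N(T,t)\le c_1\operatorname{vc}(T,c_2t)\log(2/t),\qquad0<t<1, \tag{11}$$
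with absolute constants $c_1,c_2>0$.

**Lemma 5** *Let $e$ be a unit, let $h_1,\dots,h_m$ be affine with $\|h_i\|_e\le1$, and let $\xi$ be $\ell$-subgaussian. Then*
$$\mathbb E\Big\|\sum_i\xi_ih_i\Big\|_e\le C\ell^{1/q}m^{1-1/q}.$$

*Proof.* The claim is trivial if $m\le\ell$, so let $m>\ell$. Choose $N>k$ with $q_0:=\log N/\log(1/\beta_N)<q$, and put
$$T:=\{(h_i(x)/e(x))_{i\le m}:x\in A\}.$$
Suppose that a set of $N^r$ coordinates is $t$-shattered. Then every signed sum of the corresponding functions has seminorm $|\cdot|_e$ at least $tN^r/2$. Lemma 4 gives $t/2\le\beta_N^r=N^{-r/q_0}$. Subsets of shattered sets are shattered, so $\operatorname{vc}(T,t)\le N(2/t)^{q_0}$. By (11),
$$\log\mathcal N(T,t)\le Ct^{-q}.$$

Let $T_0=\{0\}$, and let $T_j$ be a smallest $2^{-j}$-net for $j\ge1$. For $y\in T$, let $y^j$ be a nearest point of $T_j$. The differences $y^j-y^{j-1}$ take at most $\exp(C2^{jq})$ values, each of Euclidean norm at most $3\cdot2^{-j}\sqrt m$. Also $|\langle\xi,y-y^r\rangle|\le m2^{-r}$. Summing (10) over $1\le j\le r$ and using $q>2$, we obtain
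$$\mathbb E\sup_{y\in T}|\langle\xi,y\rangle|\le m2^{-r}+C\sqrt{\ell m}\;2^{r(q/2-1)}.$$
Choose $r\ge0$ with $2^r\le(m/\ell)^{1/q}<2^{r+1}$. □

The functions $g_i$ in (4) have no uniform bound, because the $f_i$ need not be Lipschitz. A second use of the index removes this difficulty.

**Lemma 6** *Let $\theta=1/(q+1)$, let $g_1,\dots,g_m\in\operatorname{Aff}_+(A)$, and let $\xi$ be $\ell$-subgaussian. Then*
$$\mathbb E\max_A\sum_{i=1}^m\big[(1+\xi_i)\min\{g_i,1\}-g_i\big]\le C\ell^\theta m^{1-\theta}.$$

*Proof.* The $i$th summand is bounded above by each of $1$, $\xi_ig_i$ and $2-g_i$. By the first bound we may assume that $m>\ell$.

Put $e:=1+\frac1m\sum_ig_i$ and $s_i:=\|g_i\|_e$. Then $\sum_is_i\le km$. Define
$$L_0:=\{i:s_i\le1\},\qquad L_j:=\{i:2^{j-1}<s_i\le2^j\}\quad(j\ge1).$$
We have $|L_j|\le2km2^{-j}$, and at most $km2^{-r}$ indices satisfy $s_i>2^r$.

By the third bound, the whole sum is negative wherever $e>3$. Where $e\le3$, use the first bound for the indices with $s_i>2^r$ and the second for the others. The maximum is therefore at most
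$$km2^{-r}+3\sum_{j=0}^r\Big\|\sum_{i\in L_j}\xi_ig_i\Big\|_e .$$
By Lemma 5, its expectation is at most
$$km2^{-r}+C\sum_{j=0}^r2^j\ell^{1/q}(m2^{-j})^{1-1/q}\le Cm\big[2^{-r}+(2^r\ell/m)^{1/q}\big].$$
Choose $r\ge0$ with $2^r\le(m/\ell)^\theta<2^{r+1}$. □

### 4.2 Rounding and the main theorem

**Lemma 7** *Let $\ell=\ell(\mathcal H)<\infty$ and $J,J'\in\mathcal H$. There is a random indicator vector $V$ of a member of $\mathcal H$, with mean $\frac12(\mathbf 1_J+\mathbf 1_{J'})$, such that $\xi:=(2V_i-1)_{i\in J\triangle J'}$ is $\ell$-subgaussian.*

*Proof.* Start at $\frac12(\mathbf 1_J+\mathbf 1_{J'})\in Q_{J\cup J'}$. If the current point is not a vertex, take the smallest face containing it and an edge of that face. The line through the point parallel to this edge meets the face in a segment. Move to one of the two endpoints, with the probabilities that preserve the mean. The dimension of the smallest face decreases at each step, so the process ends at a vertex $V$ with the required mean.

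For $a\in\mathbb R^{J\triangle J'}$, consider
$$\Phi(z):=\prod_{i\in J\triangle J'}\big[(1-z_i)\exp(-\ell a_i)+z_i\exp(\ell a_i)\big]^{1/\ell}.$$
At most $\ell$ factors vary along each segment used above. Since the geometric mean is concave, $\Phi$ is concave on these segments, and its expectation never increases. Hence
$$\mathbb E\exp\langle a,\xi\rangle=\mathbb E\,\Phi(V)\le\prod_i\cosh(\ell a_i)^{1/\ell}\le\exp(\ell\|a\|_2^2/2).\qquad\square$$

**Theorem 2 (Dichotomy for the stable duality gap)** *Let $A$ be nonempty, convex and weakly compact.*

*(a) If $\kappa(A)=\infty$, then $\operatorname{gap}(A,\mathcal H)=\rho(\mathcal H)$ for every $\mathcal H$.*

*(b) Let $\kappa(A)\le k$, where $2\le k<\infty$, and let $0<\theta<1/(1+q(k))$. There is a constant $C=C(k,\theta)$ such that, for every $\mathcal H$,*
$$\operatorname{gap}(A,\mathcal H)\le C\,\ell(\mathcal H)^\theta\rho(\mathcal H)^{1-\theta}. \tag{12}$$

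*Proof.* (a) By Lemma 3(b), Lemma 2 applies to every nonempty $Q_K$. This gives the lower bound, and Theorem 1 gives the upper bound.

(b) Put $q:=1/\theta-1>q(k)$, and abbreviate the two parameters of $\mathcal H$ to $\ell$ and $\rho$. We may assume that $\rho<\infty$, so that $\ell<\infty$ by (1). Fix admissible data and $x^*$.

Let $D_r$ be the supremum of $\varphi$ over averages of $2^r$ indicator vectors of members of $\mathcal H$, with repetitions allowed. Then $D_0=D(x^*)$. Since $\varphi$ is continuous on each $Q_K$, the sequence $D_r$ increases to $P(x^*)$.

Put $M=2^r$, and consider
$$w=\frac1{2M}\sum_{j=1}^M(\mathbf 1_{J_j}+\mathbf 1_{J_j'}),\qquad J_j,J_j'\in\mathcal H .$$
For $\alpha<\varphi(w)$, Lemma 1 with $W=\{w\}$ gives functions $g_i$ for which (4) holds.

Apply Lemma 7 independently to the $M$ pairs, obtaining $V^1,\dots,V^M$, and put $z:=\frac1M\sum_jV^j$. This vector has mean $w$, and $\varphi(z)\le D_r$. Let
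$$\Omega:=\{(j,i):i\in J_j\triangle J_j'\},\qquad\xi_{j,i}:=2V_i^j-1\quad\text{for }(j,i)\in\Omega .$$
Then $\xi$ is $\ell$-subgaussian, and $|\Omega|\le4\rho M$ by (1).

Outside $J_j\triangle J_j'$, the vector $V^j$ agrees with both $\mathbf 1_{J_j}$ and $\mathbf 1_{J_j'}$. These coordinates contribute nonpositive terms to the sum in (4). Thus, on $A$,
$$\sum_i\big(z_i\min\{g_i,1\}-w_ig_i\big)\le\frac1{2M}\sum_{(j,i)\in\Omega}\big[(1+\xi_{j,i})\min\{g_i,1\}-g_i\big].$$
By (4) and Lemma 6,
$$D_r\ge\alpha-C2^{-r\theta}\ell^\theta\rho^{1-\theta}.$$
Taking the supremum over $\alpha$ and $w$ replaces $\alpha$ by $D_{r+1}$. Summing the resulting inequalities gives
$$P(x^*)-D_r\le C2^{-r\theta}\ell^\theta\rho^{1-\theta},\qquad r\ge0. \tag{13}$$
The case $r=0$ is (12). □

**Corollary 1 (Characterization of asymptotically zero gap)** *For a nonempty weakly compact convex set $A$, the following statements are equivalent:*

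*(i) $\operatorname{gap}(A,\mathcal H_m)=o(m)$.*

*(ii) $\operatorname{gap}(A,\mathcal H)<\rho(\mathcal H)$ for at least one family $\mathcal H$.*

*(iii) $\kappa(A)<\infty$.*

*(iv) There are $C>0$ and $\theta\in(0,1)$ such that (12) holds for every $\mathcal H$.*

*(v) The caps of $A$ have uniformly bounded Minkowski asymmetry.*

*Moreover, let $A$ have more than one point, and let $\mathcal H^{(j)}$ be any sequence of families with finite $\rho(\mathcal H^{(j)})$. Then $\operatorname{gap}(A,\mathcal H^{(j)})/\rho(\mathcal H^{(j)})\to0$ if and only if $\kappa(A)<\infty$ and $\ell(\mathcal H^{(j)})/\rho(\mathcal H^{(j)})\to0$.*

*Proof.* The implications (iv)⇒(i)⇒(ii) follow from $\ell(\mathcal H_m)=2$ and $\rho(\mathcal H_m)=m$. Theorem 2 gives (ii)⇒(iii)⇒(iv), and Proposition 2 gives (iii)⇔(v). The last assertion follows from Theorem 2 and the lower bound $\ell/4$ of Theorem 1. □

The gap also measures how far subgradients of a robust sum can be from those of a single finite sum; compare [5, Theorem 4]. Below, $\partial_t$ is the $t$-subdifferential, which is empty for $t<0$.

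**Corollary 2 (Subdifferential of the robust sum)** *If $\varepsilon>\operatorname{gap}(A,\mathcal H)$, then for every admissible family and every $x\in A\cap\operatorname{dom}f$,*
$$\partial(f+\delta_A)(x)\subset\bigcup_{J\in\mathcal H}\partial_{\varepsilon-f(x)+f_J(x)}(f_J+\delta_A)(x).$$
*If $\varepsilon<\operatorname{gap}(A,\mathcal H)$, the inclusion fails for some admissible family and some $x$.*

*Proof.* A functional $x^*$ belongs to the left side exactly when $P(x^*)=f(x)-\langle x^*,x\rangle$. It then belongs to the $J$th set on the right exactly when $\inf_A(f_J-x^*)\ge P(x^*)-\varepsilon$. For the last assertion, note that weak compactness makes $P(x^*)$ attained for every $x^*$. □

## 5 The optimal exponent

**Proposition 3** *Let $A_p$ be the unit ball of a nonzero real $L_p$ space, $1<p<\infty$. Then $\kappa(A_p)$ is bounded by a constant depending only on $p$. For $p\ge2$ and every $L>1$,*
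$$\kappa(A_p)\le L+3+\frac{2(p-1)}{\log L}. \tag{14}$$

*Proof.* Put $p'=p/(p-1)$, $a=1/(p-1)$ and $\psi(s)=\operatorname{sgn}(s)|s|^a$. Suppose that $L\ge1$ and $\gamma$ satisfy
$$|\psi(s-h/L)-\psi(s)|\le\gamma\,|\psi(s+h)-\psi(s)|\qquad\text{for all }s,h\in\mathbb R. \tag{15}$$
We first show that $\kappa(A_p)\le L+2+\gamma$.

For $u\in L_{p'}$, write $g_u:=1-\langle u,\cdot\rangle$. Every member of $\operatorname{Aff}_+(A_p)$ is a nonnegative combination of two functions $g_u$ with $\|u\|=1$. In the definition of the index we may add the function $e-\sum_ig_i$, split each function in this way, and rescale. It therefore suffices to bound $\mathbb E\|g_U\|_e$, where $U$ is a finitely valued random vector of norm one and
$$e=g_v,\qquad v=\mathbb EU,\qquad\|v\|<1 .$$

Let $R(u):=\|u\|^{p'}/p'$, and define
$$B(u):=R(u)-R(v)-\langle u-v,\psi(v)\rangle\ge0 .$$
The inequality $1-t^{p'}\le p'(1-t)$, valid for $t\ge0$, gives
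$$0<\mathbb EB(U)=\frac{1-\|v\|^{p'}}{p'}\le1-\|v\|=\min_{A_p}e. \tag{16}$$

For $\|u\|=1$, put $u':=v-(u-v)/L$. Then $g_u+Lg_{u'}=(L+1)e$, and on $A_p$,
$$g_{u'}\ge1-\|u'\|\ge R(u)-R(u').$$
Since $R(v)\le R(u)$, we also have
$$L\big(R(u')-R(u)\big)\le R(u)+LR(u')-(L+1)R(v)=B(u)+LB(u').$$
Next,
$$B(v+h)=\int\!\!\int_0^1|h|\,|\psi(v+th)-\psi(v)|\,dt,$$
where the outer integral is over the underlying measure space. So (15) implies $LB(u')\le\gamma B(u)$. Combining these inequalities gives
$$g_u\le(L+1)e+(1+\gamma)B(u)\quad\text{on }A_p .$$
Together with (16), this yields $\mathbb E\|g_U\|_e\le L+2+\gamma$.

It remains to verify (15). For $p<2$, it holds with $L=1$ and some $\gamma=\gamma(p)$. Indeed, $|\psi(s)-\psi(t)|$ is comparable to $|s-t|(|s|+|t|)^{a-1}$, and $|s|+|s-h|\le3(|s|+|s+h|)$.

For $p\ge2$ we have $0<a\le1$, and we take $\gamma=1+2/(a\log L)$. The case $s=0$ is immediate. By homogeneity and oddness, we may assume that $s=1$. There are three cases.

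- Let $h=-t\le0$. The left side of (15) is at most $(1+t)^a-1$, which is at most $1-\psi(1-t)$. The last inequality follows from concavity if $t\le1$, and from subadditivity if $t>1$.
- Let $h=rL$ with $0<r\le1$. The left side is at most $r$, while $(1+rL)^a-1\ge a\log(1+rL)\ge ar\log L$.
- Let $h=rL$ with $r>1$. The left side is at most $2r^a$, while $(1+rL)^a-1\ge r^a(L^a-1)\ge r^aa\log L$.

Thus (15) holds, and (14) follows. □

Let $\Theta(k)$ be the supremum of the $\theta\in(0,1)$ with the following property: for every weakly compact convex $A$ of index at most $k$, there is a constant $C$ such that (12) holds for all $\mathcal H$.

**Theorem 3 (Optimal exponent)** *As $k\to\infty$,*
$$\Theta(k)=\frac{2+o(1)}{k\log k}.$$

*Proof.* The lower bound follows from Theorem 2 and (9).

For the upper bound, let $A_p$ be the unit ball of the sequence space $L_p(\mathbb N)$, and take $f_i(x)=x_i/2$. For $\mathcal H_m$ we have $P(0)=0$, because the coordinates of each $x$ tend to zero. Also $D(0)=-\frac12m^{1-1/p}$. Hence $\Theta(k)\le1/p$ whenever $\kappa(A_p)\le k$.

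Taking $L=p/\log^2p$ in (14) gives
$$\kappa(A_p)\le(2+o(1))\,p/\log p .$$
For each fixed $\eta\in(0,\frac12)$ and all large $k$, we may therefore take $p=(\frac12-\eta)k\log k$. □

*Remark 1* Theorem 3 concerns the whole class of sets of index at most $k$. An individual set may admit a larger exponent than the one given by Theorem 2.

**Proposition 4** *The index does not increase under continuous affine maps. If $A'$ and $A''$ are weakly compact convex sets that intersect, then*
$$\kappa(A'\cap A'')\le\kappa(A')+\kappa(A'').$$

*Proof.* The first assertion follows by composing with the map.

Let $g_1,\dots,g_N$ and $e$ be as in the definition of $\kappa(A'\cap A'')$, and let $\eta>0$. Apply Lemma 1 on $A'$ to the single function $g_i+\delta_{A''}$. It gives an affine $a_i$ with $a_i\le g_i$ on $A''$ and $a_i\ge-\eta$ on $A'$. Put
$$g_i':=a_i+\eta,\qquad g_i'':=g_i-a_i,\qquad e':=\eta+\sum_ig_i',\qquad e'':=\eta+\sum_ig_i''.$$
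On $A'\cap A''$, both $e'$ and $e''$ are at most $e+(N+1)\eta$. So, on this set,
$$g_i\le\big(\|g_i'\|_{e'}+\|g_i''\|_{e''}\big)\big(e+(N+1)\eta\big),$$
where the two seminorms refer to $A'$ and $A''$. Divide by $e$, take maxima, sum over $i$, and let $\eta\to0$. □

*Example 1* Let $A$ be a nonempty intersection of finitely many balls in $L_p$, $1<p<\infty$, or of continuous affine images of such balls. By Propositions 3 and 4, inequality (12) holds with constants that depend only on $p$ and the number of sets.

*Example 2* Suppose that there are sequences $g_i\in\operatorname{Aff}_+(A)$ and $z_j\in A$ with $g_i(z_j)=1$ for $i=j$ and $g_i(z_j)=0$ otherwise. The units $\eta+g_1+\dots+g_N$ then show that $\kappa(A)=\infty$. This applies to the Hilbert cube $\{x\in L_2(\mathbb N):0\le x_i\le1/i\}$. It also applies to
$$\{(t,y)\in\mathbb R\times L_2(\mathbb N):\ |t|\le1,\ \|y\|_2\le1,\ |t-y_i|\le1\text{ for all }i\},$$
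with $g_i=1-t+y_i$ and $z_j=(1,\mathbf 1_{\{j\}})$. The latter set is the unit ball of an equivalent norm on Hilbert space. For both sets, $\operatorname{gap}(A,\mathcal H_m)=m$ for every $m$.

## 6 A special case: the sup-function and sparse approximation

The gap for the sup-function alone determines the index within a factor of two.

**Proposition 5** *If $A$ has more than one point, then*
$$1-\frac2{\kappa(A)}\le\operatorname{gap}(A,\mathcal H_1)\le1-\frac1{\kappa(A)}.$$

*Proof.* By Theorem 2(a), we may assume that $\kappa:=\kappa(A)$ is finite.

For $0<s<\kappa$, take $h_i$, $x_i$ and $\pi$ from Lemma 3(a). Use the functions $(1-h_i)^+$, completed by zero functions, with $\sum_i\pi_ih_i$ in place of $-x^*$. Averaging with the weights $\pi_i$ gives $P\ge1$. Evaluating at the points $x_i$ gives $D\le2/s$. This proves the lower bound.

For the upper bound, let $\alpha<P(x^*)$. Apply Lemma 1 with $W=Q$, and then (4) to a random singleton with distribution $w$. Put $e:=\eta+\sum_iw_ig_i$ and $s_i:=\|g_i\|_e$, so that $\sum_iw_is_i\le\kappa$. Since $\kappa\ge2$, on $A$ we have
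$$\min\{g_i,1\}-e\le1-\frac1{\max\{s_i,1\}}\le1-\frac2\kappa+\frac{s_i}{\kappa^2}.$$
Averaging gives $D(x^*)\ge\alpha-\eta-(1-1/\kappa)$. □

In dimension $n$, Helly's theorem shows that subfamilies of $n+1$ functions determine the value of a convex inf-sup problem on $A$. To describe what remains of this in arbitrary dimension, let $\varepsilon_m(A)$ be the supremum of
$$\inf_A\Big(\sup_{i\in I}f_i-x^*\Big)-\sup_{1\le|J|\le m}\ \inf_A\Big(\max_{i\in J}f_i-x^*\Big)$$
over all $x^*$ and all families admissible for $\mathcal H_1$.

**Corollary 3 (Uniform discretization)** *If $\kappa(A)=\infty$, then $\varepsilon_m(A)=1$ for every $m$. If $\kappa(A)\le k$ and $\theta$ is as in Theorem 2(b), then $\varepsilon_m(A)\le C(k,\theta)\,m^{-\theta}$.*

*Proof.* For $\mathcal H_1$ and $2^r\le m<2^{r+1}$, the number $D_r$ is at most the supremum over $|J|\le m$ above. So (13) proves the second assertion.

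Theorem 1 gives $\varepsilon_m(A)\le1$ for every $A$. If $\kappa(A)=\infty$, take $y_1,\dots,y_N$ from Lemma 3(b). Use the functions $(1-y_i)^+$, completed by zero functions, with $\frac1N\sum_iy_i$ in place of $-x^*$. The full problem has value at least one. Evaluating at the points $x_v$ shows that every subproblem with at most $m$ functions has value at most $m/N+2\eta$. Let $\eta\to0$ and $N\to\infty$. □

The same index decides when sums in the cone $\operatorname{Aff}_+(A)$ can be sparsified in the sense of Saunderson [15].

**Corollary 4 (Sparsification of conic sums)** *Let $\kappa(A)\le k$ with $2\le k<\infty$, let $q>q(k)$, and let $0<\varepsilon<1$. Suppose that a unit $e$ is a finite sum of functions $g_i\in\operatorname{Aff}_+(A)$. Then there are weights $\mu_i\ge0$, at most $C(k,q)\varepsilon^{-q}$ of them nonzero, such that*
$$(1-\varepsilon)e\le\sum_i\mu_ig_i\le(1+\varepsilon)e\quad\text{on }A .$$
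*If $\kappa(A)=\infty$, there is no uniform bound on the number of nonzero weights, even for $\varepsilon=1/2$.*

*Proof.* Discard the functions that vanish on $A$. Put $s_i:=\|g_i\|_e$ and $s:=\sum_is_i\le k$. Draw $h_1,\dots,h_m$ independently, choosing $g_i/s_i$ with probability $s_i/s$. Their mean is $e/s$. Symmetrization and Lemma 5, applied to independent signs, give
$$\mathbb E\Big\|\frac sm\sum_jh_j-e\Big\|_e\le Cm^{-1/q}.$$
This proves the first assertion.

Now let $\kappa(A)=\infty$, and fix $N$. Take $g_i:=y_i+\eta$, with $y_i$ from Lemma 3(b), and $e:=\sum_ig_i$. Let $z_j$ be the point $x_v$ for $v=\mathbf 1_{\{j\}}$. The matrix $(g_i(z_j))$ tends to the identity as $\eta\to0$. For $\varepsilon=1/2$ and small $\eta$, the upper inequality at $z_i$ gives $\mu_i\le2$. The lower inequality at $z_j$ then forces $\mu_j>0$. So all $N$ weights are needed. □

*Remark 2* The cone $\operatorname{Aff}_+(A_p)$ is the $p'$-norm cone. Proposition 3 and Corollary 4 therefore give sparsifiers of size independent of the dimension for every fixed $1<p<\infty$. For $p\ne2$ this does not follow from the barrier bounds of [6, 15]. A barrier with parameter $\nu$ yields an ellipsoid that approximates the corresponding unit ball within a factor $O(\nu)$, so $\nu$ must grow with the dimension.
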